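# Alternating Minimization with Relaxed Activations Returns a Random-Feature Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotonous Deep Learning Alternating Minimization (mDLAM) algorithm of Wang, Li and Zhao penalizes the linear maps of a network with weight $\rho$ and enforces its activations up to a tolerance $\varepsilon$. The relaxed problem becomes exact as $\rho\to\infty$ and $\varepsilon\to0$. We ask which classifier the algorithm returns in this limit. For cross-entropy with weight decay and noisy labels, and with $\rho^3\varepsilon\to0$, the answer is logistic regression on the features of the untrained network. At every fixed depth and width, with $N$ samples, the $k$-th iterate lies within
$$O\big(e^{-ck/\rho^3}+\rho^{-1/2}+\sqrt{\rho^3\varepsilon}+\sqrt{\log N/N}\big)$$
of that classifier, for all $k$ at once. For one hidden layer with a standard strictly increasing activation, two classes and inputs in general position, we find the exact boundary: the collapse occurs from every initialization if and only if the data are not linearly separable. On noisy parities, global minimizers of the relaxed problem are nearly Bayes optimal, while mDLAM has essentially the loss of a coin toss.

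## 1. Introduction

Alternating minimization replaces backpropagation by a sequence of simple subproblems. Each layer receives auxiliary variables for its pre-activations $z_l$ and activations $a_l$, and the equations linking them are relaxed. Wang, Li and Zhao [1] proposed a distinctive relaxation. They penalize the equation $z_l=W_la_{l-1}$ with weight $\rho$, but replace $a_l=h_l(z_l)$ by the hard constraint $|a_l-h_l(z_l)|\le\varepsilon$. Every subproblem is then convex, and the training problem is recovered as $\rho\to\infty$ and $\varepsilon\to0$. Their algorithm, mDLAM, cycles through the subproblems with safeguarded Nesterov extrapolation.

The theory of this method leaves two questions open. **1. What does the algorithm do when the relaxation is accurate?** The linear rate in [1] is derived for a tolerance so large that no constraint binds. **2. What does the network learn?** Existing guarantees concern objective values and subgradients. They do not say whether the hidden layers adapt to the labels.

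We show that, when the classes overlap, the hidden layers contribute nothing beyond their initial features. The cause is a ratchet. Each neuron of the last hidden layer has a class that it favors most and a class that it favors least. Its auxiliary activation can only rise on samples of the first class and only fall on samples of the second. A gradient method averages these demands, whereas the hard constraint makes each of them binding. If the two classes are mixed, no appreciable change of the neuron satisfies them all.

Our contributions are the following.

- We identify the output of mDLAM. It approaches the random-feature classifier of its initialization at a linear rate, up to an error controlled by one geometric quantity of the data, and it stays there forever (Theorem 1). The result includes the extrapolation and the safeguard. It needs no local strong convexity of the objective and no nondegeneracy assumption.
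- We bound that quantity for noisy labels, at any depth and for any nondecreasing $1$-Lipschitz activation, including ReLU (Theorem 2).
- For one hidden layer and two classes, we show that linear separability is the exact dividing line (Theorem 3).
- We show that the trap persists with no relation between $\rho$ and $\varepsilon$ if the output layer starts fitted and one update is not extrapolated (Theorem 4). We also exhibit a task that the relaxed problem solves and the algorithm fails (Corollary 1).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 gives the example, and Section 6 concludes. The proofs are in the appendix.

## 2. Related Work

**Alternating minimization with a tolerance:** Wang et al. [1] state that limit points of mDLAM are stationary in the weights. They also state a linear rate under local strong convexity, for a sufficiently large $\varepsilon$. Xu, Bao and Xing [2] derive rates for all Kurdyka–Łojasiewicz exponents, taking the subgradient estimate of [1] as their input for mDLAM. The same relaxation appears in later accelerated methods [3, 4]. It is classical that block minimization under coupling constraints may stop at a generalized Nash point that is not stationary [5, 6]. That fact does not locate the point. We know of no earlier result that identifies the predictor these methods produce.

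**Alternating minimization with penalties:** The method of auxiliary coordinates [7] penalizes the activation equations. For such formulations, Zeng et al. [8] prove convergence to critical points. Akiyama [9] proves convergence to global minima when the inputs are linearly independent. Liu, Ng and Gu [10] bound the cross-entropy of a network by a layer-separated surrogate, using a recursion like that of our Lemma 1(a).

**Fixed and learned features:** Random-feature models fit only the output layer [11]. Gradient descent behaves like a fixed-feature method at large width or large output scale [12, 13]. In other regimes it provably learns features from noisy, non-separable data [14]. Parities are a standard way to separate learned features from fixed ones [15], and we borrow that idea in Section 5.

## 3. Model and Algorithms

| Notation | Description |
|---|---|
| $N,\ K,\ L$ | Numbers of samples, classes and layers, with $K,L\ge2$ |
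| $n_l,\ m$ | Width of layer $l$, and $m=n_{L-1}$ |
| $U,\ Z,\ A$ | Short for $W_L,\ z_L,\ a_{L-1}$ |
| $z,\ h$ | Short for $z_{L-1},\ h_{L-1}$ |
| $U_i,\ A_j,\ Z_j$ | Column $i$ of $U$, and column $j$ of $A$ and $Z$ |
| $\lVert\cdot\rVert,\ \lVert\cdot\rVert_\infty$ | Euclidean or Frobenius norm, and largest absolute entry |
| $\lVert\cdot\rVert_N$ | $N^{-1/2}\lVert\cdot\rVert$, for matrices with $N$ columns |

### 3.1 The Inequality Approximation

The data are $(x_j,y_j)\in\mathbb R^{n_0}\times\{1,\dots,K\}$, and $X$ is the matrix with columns $x_j$. Weights $W_1,\dots,W_L$ define $G_0(x)=x$ and $G_l(x)=h_l(W_lG_{l-1}(x))$ for $1\le l<L$. The *features* are $g=(g_1,\dots,g_m)=G_{L-1}$, and the network is $f=Ug$. The loss is the cross-entropy $\ell(t;y)=\log\sum_r e^{t_r}-t_y$, and the weight decay $\lambda>0$ is fixed.

**Problem 1.** Minimize $\frac1N\sum_j\ell(f(x_j);y_j)+\frac\lambda2\sum_l\|W_l\|^2$.

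The relaxation of [1], averaged over the samples, uses $a_0=X$ and $\phi(a,W,z)=\frac\rho2\|z-Wa\|_N^2$.

**Problem 2.** Minimize
$$F=\frac1N\sum_{j=1}^N\ell(Z_j;y_j)+\frac\lambda2\sum_{l=1}^L\|W_l\|^2+\sum_{l=1}^L\phi(a_{l-1},W_l,z_l)$$
subject to $\|a_l-h_l(z_l)\|_\infty\le\varepsilon$ for $1\le l<L$.

**Assumption 1.** The inputs satisfy $\|x\|\le B$. Each $h_l$ acts entrywise and is nondecreasing and $1$-Lipschitz. Also $\rho\ge1$ and $0<\varepsilon\le1$.

### 3.2 Alternating Optimization

Sweep $k+1$ of mDLAM visits $l=1,\dots,L$ and performs the three updates below. A bar denotes extrapolation, as in $\bar W_l=W_l^k+\omega(W_l^k-W_l^{k-1})$ with $\omega\in[0,1]$. The algorithm tries Nesterov's coefficient first, and repeats the update with $\omega=0$ if $F$ did not decrease. The first sweep has no extrapolation.

**1. Update $W_l$.** Write $\phi(W)=\phi(a_{l-1}^{k+1},W,z_l^k)$ and
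$$P(W)=\phi(\bar W_l)+\langle\nabla\phi(\bar W_l),W-\bar W_l\rangle+\tfrac\theta2\|W-\bar W_l\|^2 .$$
Then $W_l^{k+1}$ minimizes $P(W)+\frac\lambda2\|W\|^2$. Backtracking selects $\theta>0$ so that $P\ge\phi$ at the new point.

**2. Update $z_l$.** The new value minimizes $F$ over the feasible $z_l$. The quadratic model used for this block in [1] is exact, so extrapolation has no effect. For $l<L$, each entry of $W_l^{k+1}a_{l-1}^{k+1}$ is projected onto the interval $\{t:|h_l(t)-a^k_{l,ij}|\le\varepsilon\}$.

**3. Update $a_l$, for $l<L$.** The new value is
$$\bar a_l-\frac\rho\tau\,(W_{l+1}^k)^T\big(W_{l+1}^k\bar a_l-z_{l+1}^k\big),\tag{1}$$
clipped entrywise to $[h_l(z_l^{k+1})-\varepsilon,\ h_l(z_l^{k+1})+\varepsilon]$. Backtracking selects $\tau>0$ in the same way as $\theta$, with the norm $\|\cdot\|_N$.

Every update preserves feasibility, and no update increases $F$.

## 4. Convergence Analysis

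**Assumption 2.** There are constants $E\ge\log K$ and $\Theta$ with the following properties. The starting point is feasible, its objective is at most $E$, and $\|z_l^0\|_\infty\le E$ for $l<L$. All step parameters satisfy $\theta,\tau\le\Theta\rho$.

The usual start computes $z_l^0$ and $a_l^0$ by a forward pass through the initial weights. It satisfies the assumption with $E$ independent of $\rho$, $\varepsilon$ and $N$. Lemma 1 does not use $\Theta$, and it shows that the curvature of $\phi$ in each block is $O(\rho)$. Geometric backtracking from a guess of size $O(\rho)$ therefore provides $\Theta$.

The letters $C$ and $c$ denote positive constants that depend only on the architecture and on $B,\lambda,E,\Theta$. They do not depend on $k$, $\rho$, $\varepsilon$ or $N$. Put
$$\delta=\rho^{-1/2}+\sqrt{\rho^3\varepsilon},\qquad J(U;g)=\frac1N\sum_j\ell(Ug(x_j);y_j)+\frac\lambda2\|U\|^2 .$$
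Note that $\rho^{-1/2}+\varepsilon\le\delta$ and $\rho\varepsilon\le\delta^2$. Gradients of $J$ are taken in $U$.

Let $g^k$ and $f^k$ be the features and the network defined by the weights after $k$ sweeps. The *random-feature classifier* is
$$f^{\rm RF}=U^{\rm RF}g^0,\qquad U^{\rm RF}=\arg\min_UJ(U;g^0).$$

### 4.1 Convergence Properties

**Lemma 1 (Bounded Variables).**
(a) Every feasible point with $F\le E$ satisfies $\|W_l\|\le M:=\sqrt{2E/\lambda}$ for all $l$, and
$$\|A-g(X)\|_N+\|Z-f(X)\|_N\le C(\rho^{-1/2}+\varepsilon).$$
(b) For $k\ge1$, all entries of $z_l^k$ and $a_l^k$ are bounded by $C$.
(c) For $k\ge0$, $\|A^{k+1}-A^k\|_\infty\le2\varepsilon$.

Part (c) limits the speed of the activations. It gives no control over a run of unbounded length.

**Lemma 2 (Output Layer Tracking).** For $k\ge1$,
$$\|\nabla J(U^k;g^k)\|+\|U^k-U^{k-1}\|\le C\big(e^{-ck/\rho^3}+\delta\big).$$

Thus the output layer becomes nearly optimal for the current features and remains so. The next lemma is the mechanism behind our results.

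**Lemma 3 (Ratchet).** There is a constant $\beta>0$ with the following property. Let $w\in\mathbb R^K$ have a largest entry $w_r$ and a smallest entry $w_{r'}$, with $\gamma=w_r-w_{r'}>0$. If $k\ge1$, $\|U_i^k-w\|\le\beta\gamma$ and $\rho\varepsilon\le\beta\gamma$, then
$$A_{ij}^{k+1}=h(z_{ij}^{k+1})+\varepsilon\ge A_{ij}^k\quad\text{whenever } y_j=r,$$
$$A_{ij}^{k+1}=h(z_{ij}^{k+1})-\varepsilon\le A_{ij}^k\quad\text{whenever } y_j=r'.$$

The ratchet does not hold neurons with very small outgoing weights. The following lemma allows us to treat them separately.

**Lemma 4 (Output Layer Stability).** Let $Ug$ and $U'g'$ be networks whose weight matrices have norm at most $M$, and let $S\subseteq\{1,\dots,m\}$. Suppose that

- $\|\nabla J(U;g)\|\le t$ and $\|\nabla J(U';g')\|\le t$;
- $\frac1N\sum_j|g_i(x_j)-g_i'(x_j)|\le t$ for $i\in S$;
- $\|U_i\|\le t$ and $\|U_i'\|\le t$ for $i\notin S$.

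Then $\|U-U'\|\le Ct$.

### 4.2 The Classifier Returned by mDLAM

We now measure how far a feature can move while obeying the ratchet. Fix a seminorm $\|\cdot\|_*$ on continuous functions such that
$$\frac1N\sum_j|u(x_j)|\le\|u\|_*\le2\sup_{\|x\|\le B}|u(x)|.$$
Let $\mathcal D$ be the set of differences $g_i-g_i'$, where $i\le m$ and $g,g'$ are the features of two networks with weight matrices of norm at most $M$. Write $u^\pm=\max(\pm u,0)$, and define
$$v_{r,r'}(u)=\frac1N\Big(\sum_{y_j=r}u^-(x_j)+\sum_{y_j=r'}u^+(x_j)\Big),$$
$$\psi(t)=\sup\big\{\|u\|_*:\ u\in\mathcal D,\ v_{r,r'}(u)\le t\text{ for some }r\ne r'\big\}.$$
The quantity $v_{r,r'}(u)$ vanishes exactly when $u\ge0$ on class $r$ and $u\le0$ on class $r'$. So $\psi$ is small when no sizeable difference of two features comes close to separating two classes.

We measure the distance from the random-feature solution by
$$\Delta^k=\|U^k-U^{\rm RF}\|+\sum_{i=1}^m\|U_i^{\rm RF}\|\,\|g_i^k-g_i^0\|_* .$$
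It controls the output layer and every feature that $f^{\rm RF}$ uses. Since
$$f^k-f^{\rm RF}=(U^k-U^{\rm RF})g^k+U^{\rm RF}(g^k-g^0),$$
each component of $f^k-f^{\rm RF}$ has seminorm at most $C\Delta^k$.

**Theorem 1 (Collapse to Random Features).** Under Assumptions 1 and 2, for every $k\ge0$,
$$\Delta^k\le C\big(e^{-ck/\rho^3}+\delta+\psi(C\delta)\big).$$

The theorem is deterministic and holds for every data set. Label noise makes $\psi$ small at any depth.

**Theorem 2 (Noisy Labels).** Let the $N\ge2$ samples be i.i.d., with $\Pr(y=r\mid x)\ge p>0$ for every class $r$ and almost every $x$. With probability at least $1-1/N$, every run satisfying Assumptions 1 and 2 obeys
$$\mathbb E_x\|f^k(x)-f^{\rm RF}(x)\|\le Ce^{-ck/\rho^3}+\frac Cp\Big(\rho^{-1/2}+\sqrt{\rho^3\varepsilon}+\sqrt{\frac{\log N}N}\Big)\quad\text{for all }k\ge0 .$$

Take, for example, $\varepsilon=\rho^{-4}$. A more accurate relaxation and more data then confine the trained network more tightly to its initial features.

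With one hidden layer, no noise is needed and there is a converse.

**Theorem 3 (Linear Separability Is the Boundary).** Let $L=K=2$, and let $h$ be leaky ReLU, tanh, sigmoid or softplus. Let $\|\cdot\|_*$ be the supremum norm on $\|x\|\le B$. Put $\sigma_j=1$ if $y_j=1$, and $\sigma_j=-1$ otherwise. Consider runs satisfying Assumptions 1 and 2.

(a) Suppose that no $w\neq0$ satisfies $\sigma_j\langle w,x_j\rangle\ge0$ for all $j$. Then $\Delta^k\le C'(e^{-ck/\rho^3}+\delta)$ for every run and every $k$, where $C'$ also depends on the data.

(b) Suppose that $n_0\ge2$ and that some $w$ satisfies $\sigma_j\langle w,x_j\rangle>0$ for all $j$. At every width there is a nonempty open set of initial matrices $W_1^0$ with the following property. For some $c'>0$, which also depends on the data and on $W_1^0$, every run from $W_1^0$ with $\rho\varepsilon\le c'$ has $\liminf_k\Delta^k\ge c'$.

The two cases are exhaustive if $N\ge n_0\ge2$ and any $n_0$ inputs are linearly independent. Indeed, a nonzero weak separator is then orthogonal to fewer than $n_0$ inputs. These inputs are independent, so the separator can be perturbed to a strict one. For uniformly random labels, Cover's theorem [16] places the switch between the cases at $N\approx2n_0$.

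In the limit, therefore, mDLAM changes the useful features of a shallow network only if a linear classifier already fits the data. Part (b) also shows that slow motion does not explain Theorem 1, since features can travel a fixed distance however small $\varepsilon$ is.

Finally, the trap remains when $\rho\varepsilon$ is large.

**Theorem 4 (No Relation Between $\rho$ and $\varepsilon$).** Under Assumptions 1 and 2, start from a forward pass with $U^0=U^{\rm RF}$, and use $\omega=0$ in the update of $A$. Suppose that in each column of $U^{\rm RF}$ the largest entry and the smallest entry each differ from all other entries by at least $\gamma>0$. Put $\delta'=\rho^{-1/2}+\varepsilon$ and $\eta'=\delta'+\psi(C\delta')$. If $\eta'\le c\gamma^2$, then $\Delta^k\le C\sqrt{\eta'}$ for all $k$.

### 4.3 Discussion

**1. Our results versus earlier guarantees for mDLAM.** The analyses in [1, 2] measure convergence toward the algorithm's own limiting objective value. Theorems 1–3 name a target that can be computed in advance by convex optimization, and they apply when the constraints bind. They are consistent with stationarity in the weights, which says only that each $W_l$ fits the auxiliary variables next to it.

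**2. mDLAM versus lazy training.** Lazy training [12, 13] is caused by the width or scaling of the model. Here the architecture, the initialization and the weight decay are fixed, and the time horizon is infinite. The features are frozen by the optimizer and the overlap of the classes.

**3. Our setting versus the experiments of [1].** Those experiments use $\rho\le10^{-2}$ and repeatedly halve the tolerance, so our theorems do not cover them. Shrinking the tolerance can make the iterate infeasible and force $z_l$ toward $a_l$, which gives the labels another route into the hidden layers. Our constants are not optimized and may be exponential in $m$ and $L$. We do not know whether the fully accelerated method needs the condition $\rho^3\varepsilon\to0$.

## 5. An Example

In place of experiments, we give a task on which the cost of the collapse can be computed.

Let $x=(\xi,1)$ with $\xi$ uniform on $\{\pm1\}^d$. For $T\subseteq\{1,\dots,d\}$, let the label $\sigma$ be $\chi_T(\xi)=\prod_{i\in T}\xi_i$, flipped independently with probability $p\in(0,\frac12)$. Take one hidden ReLU layer of width $m\ge d+1$, and take $\lambda=d^{-4}$. Write $\mathcal R(f)=\mathbb E\,\ell(f(x);y)$. The Bayes risk is the binary entropy $\mathrm{Ent}(p)$, and a coin toss has risk $\log2$.

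**Corollary 1 (Noisy Parities).** Fix initial weights whose hidden rows have norm at most $1$, and start from a forward pass. Let $N\to\infty$ and $\delta\to0$. With probability tending to one, the following hold.

(a) For all but a fraction $2^{-d/2}$ of the sets $T$,
$$\liminf_k\mathcal R(f^k)\ge\log2-d^2\sqrt m\,2^{-d/4}-o(1).$$

(b) For every $T$, the network $f$ of any global minimizer of Problem 2 satisfies
$$\mathcal R(f)\le\mathrm{Ent}(p)+C_p/d+o(1),$$
where $C_p$ depends only on $p$.

For large $d$ and polynomial width, the relaxation thus contains a nearly optimal classifier, while the algorithm gains almost nothing over guessing.

## 6. Conclusion

Problem 2 approximates neural network training, but alternating minimization on it need not. The activation constraints make each sample's preferred direction binding. When the classes overlap, mDLAM therefore tends to a random-feature method as $\rho\to\infty$ and $\rho^3\varepsilon\to0$. This suggests that methods built on the relaxation should let opposing demands be traded against each other, for instance by updating $z_l$ and $a_l$ jointly.

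# Appendix

## A. Definitions

Let $\pi$ be the softmax map and $e_r$ the $r$-th unit vector. The gradient $\nabla\ell(t;y)=\pi(t)-e_y$ has norm at most $\sqrt2$ and is $1$-Lipschitz. Its entries sum to zero.

**Definition 1 (Output Energy).**
$$H=\frac1N\sum_j\ell(Z_j;y_j)+\phi(A,U,Z)+\frac\lambda2\|U\|^2 .$$
The variables $A,U,Z$ enter $F$ only through $H$, and $H$ involves no other variables. Hence no update increases $H$.

**Definition 2 (Reduced Energy).** Let $\Phi(U,A)=\min_ZH$ and $V(A)=\min_U\Phi(U,A)$.

Minimizing over $Z$ replaces $\ell$ by its Moreau envelope. The envelope is convex and nonnegative, and its gradient is $\nabla\ell$ at the proximal point. This gradient is again bounded by $\sqrt2$ and $1$-Lipschitz. So for bounded $A$, the function $\Phi(\cdot,A)$ is $\lambda$-strongly convex with a $C$-Lipschitz gradient.

Since $Z$ is updated last, for $k\ge1$ we have
$$H^k=\Phi(U^k,A^k),\qquad \rho\,(Z_j^k-U^kA_j^k)=e_{y_j}-\pi(Z_j^k),\tag{2}$$
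$$\nabla_U\Phi(U^k,A^k)=\lambda U^k+\frac\rho N(U^kA^k-Z^k)(A^k)^T=\lambda U^k+\frac1N\sum_j\nabla\ell(Z_j^k;y_j)(A_j^k)^T.\tag{3}$$

## B. Preliminary Results

Both lemmas in this section are standard. The first is the usual prox-linear estimate; compare [17].

**Lemma 5.** Let $k\ge1$, and let $D\ge0$ be the decrease of $F$ caused by the update in question. An update of $W_l$ satisfies
$$\|W_l^{k+1}-W_l^k\|^2\le(1-c/\rho)\|W_l^k-W_l^{k-1}\|^2+2D/\lambda .$$
An update of $z_l$ satisfies $\rho\|z_l^{k+1}-z_l^k\|_N^2\le2D$. In particular, both differences tend to zero along every run.

*Proof.* The function $P+\frac\lambda2\|\cdot\|^2$ is $(\theta+\lambda)$-strongly convex with minimizer $W_l^{k+1}$. Backtracking gives $P(W_l^{k+1})\ge\phi(W_l^{k+1})$. Convexity of $\phi$ gives $P(W_l^k)\le\phi(W_l^k)+\frac\theta2\|W_l^k-\bar W_l\|^2$. Together with $\omega\le1$, these facts yield
$$(\theta+\lambda)\|W_l^{k+1}-W_l^k\|^2\le\theta\|W_l^k-W_l^{k-1}\|^2+2D .$$
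The first claim follows from $\theta\le\Theta\rho$.

The update of $z_l$ minimizes a function that is $\rho$-strongly convex in $\|\cdot\|_N$, over a convex set containing $z_l^k$. This gives the second claim. All the decreases together sum to at most $E$, so the squared differences are summable. ∎

**Lemma 6.** Consider at most $C$ families of functions of $(x,y)$. Suppose that each family is bounded by $C$ and is $C$-Lipschitz in a parameter of dimension and norm at most $C$. For $N\ge2$ i.i.d. samples, with probability at least $1-1/N$, all their sample means are within $C\sqrt{\log N/N}$ of their expectations, for a larger $C$.

*Proof.* Each parameter set has a $1/N$-net of size at most $(CN)^C$. Apply Hoeffding's inequality and a union bound on the nets. The Lipschitz property extends the bound to all parameters at an extra cost of $C/N$. ∎

## C. Main Proofs

**Proof of Lemma 1.**
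(a) All terms of $F$ are nonnegative, so $\|W_l\|\le M$ and $\|z_l-W_la_{l-1}\|_N\le\sqrt{2E/\rho}$. For $1\le l<L$, feasibility gives
$$\|a_l-G_l(X)\|_N\le\sqrt{n_l}\,\varepsilon+\sqrt{2E/\rho}+M\|a_{l-1}-G_{l-1}(X)\|_N .$$
Induction from $a_0=X$ bounds $\|A-g(X)\|_N$. Finally, $\|Z-f(X)\|_N\le\sqrt{2E/\rho}+M\|A-g(X)\|_N$.

(b) Let $l<L$. An entry of $z_l^{k+1}$ is the projection of an entry of $W_l^{k+1}a_{l-1}^{k+1}$ onto an interval that contains the old entry. It therefore lies between these two numbers. Hence
$$\sup_k\|z_l^k\|_\infty\le\max\Big(E,\ M\sqrt{n_{l-1}}\,\sup_k\|a_{l-1}^k\|_\infty\Big).$$
Also $\|a_l^k\|_\infty\le|h_l(0)|+\|z_l^k\|_\infty+1$. Induction on $l$ bounds the hidden variables, and (2) then bounds $Z^k$.

(c) Both $A^k$ and $A^{k+1}$ lie entrywise within $\varepsilon$ of $h(z^{k+1})$. ∎

**Proof of Lemma 2.** For $k\ge1$, put
$$D_k=H^k-H^{k+1},\qquad q_k=\|U^k-U^{k-1}\|^2,\qquad \Lambda_k=H^k-V(A^k)+\tfrac\lambda4q_k .$$
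Each of the updates of $A$, $U$ and $Z$ in sweep $k+1$ decreases $F$ by at most $D_k$. Lemma 5 gives
$$q_{k+1}\le(1-c/\rho)q_k+2D_k/\lambda,\qquad \|Z^{k+1}-Z^k\|_N^2\le2D_k/\rho .\tag{4}$$

Since $\Phi(0,A)\le\log K\le E$, the minimizer of $\Phi(\cdot,A)$ has norm at most $M$. Therefore $V$ is $C$-Lipschitz in $\|\cdot\|_\infty$, and Lemma 1(c) gives $|V(A^{k+1})-V(A^k)|\le C\varepsilon$. With (4), this yields
$$\Lambda_{k+1}\le\Lambda_k-\tfrac12D_k-\tfrac c\rho\,q_k+C\varepsilon .\tag{5}$$

Write $A=A^{k+1}$. The update of $U$ satisfies
$$\tfrac\rho N(\bar UA-Z^k)A^T+\theta(U^{k+1}-\bar U)+\lambda U^{k+1}=0 .$$
Subtracting this from (3) gives
$$\nabla_U\Phi(U^{k+1},A)=\tfrac\rho N\big[(U^{k+1}-\bar U)A-(Z^{k+1}-Z^k)\big]A^T-\theta(U^{k+1}-\bar U).$$
We have $\|U^{k+1}-\bar U\|^2\le2q_{k+1}+2q_k$ and $\|A\|_N\le C$. By (4), the squared norm of this gradient is at most $C\rho^2(q_k+D_k)$. Strong convexity and (4) then give
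$$\Lambda_{k+1}\le C\rho^2(q_k+D_k).$$
Inserting this in (5), we obtain $(1+c\rho^{-3})\Lambda_{k+1}\le\Lambda_k+C\varepsilon$. Since $\Lambda_1\le C$,
$$\Lambda_k\le C\big(e^{-ck/\rho^3}+\rho^3\varepsilon\big).$$

The gradient of $\Phi(\cdot,A^k)$ is $C$-Lipschitz, so $\|\nabla_U\Phi(U^k,A^k)\|^2+q_k\le C\Lambda_k$. By the second expression in (3) and Lemma 1, this gradient differs from $\nabla J(U^k;g^k)$ by at most $C\delta$. ∎

**Proof of Lemma 3.** By (1) and (2), the value of $A_{ij}^{k+1}$ before clipping is
$$\bar A_{ij}+\frac1\tau\Big[\big\langle U_i^k,\ e_{y_j}-\pi(Z_j^k)\big\rangle-\rho\big\langle U_i^k,\ U^k(\bar A_j-A_j^k)\big\rangle\Big].\tag{6}$$
By Lemma 1(b), all entries of $\pi(Z_j^k)$ are at least a constant $\pi_0>0$. By Lemma 1(c), $\|\bar A-A^k\|_\infty\le2\varepsilon$.

Let $y_j=r$. Then
$$\langle w,e_r-\pi(Z_j^k)\rangle=\sum_b\pi_b(Z_j^k)(w_r-w_b)\ge\pi_0\gamma .$$
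The bracket in (6) is therefore at least $\pi_0\gamma-\sqrt2\beta\gamma-C\rho\varepsilon$. For small $\beta$ this is at least $\pi_0\gamma/2$. If also $\beta\le\pi_0/(8\Theta)$, then (6) is at least
$$A_{ij}^k-2\varepsilon+\frac{\pi_0\gamma}{2\Theta\rho}\ \ge\ A_{ij}^k+2\varepsilon\ \ge\ h(z_{ij}^{k+1})+\varepsilon .$$
Clipping thus returns the upper endpoint of an interval that contains $A_{ij}^k$. The case $y_j=r'$ is symmetric. ∎

**Proof of Lemma 4.** Column $i$ of $\nabla J(U;g)$ is
$$\lambda U_i+\frac1N\sum_j\nabla\ell(Ug(x_j);y_j)\,g_i(x_j).\tag{7}$$
Let $\tilde g_i=g_i$ for $i\in S$, and $\tilde g_i=0$ otherwise. We show that $\nabla J(U;\tilde g)$ and $\nabla J(U';\tilde g)$ both have norm at most $Ct$.

For $i\notin S$, their columns are $\lambda U_i$ and $\lambda U_i'$. For $i\in S$, the sample means of $\|U\tilde g-Ug\|$, $\|U'\tilde g-U'g'\|$ and $|\tilde g_i-g_i'|$ are at most $Ct$. The features are bounded, and $\nabla\ell$ is bounded and Lipschitz. By (7), these columns are within $Ct$ of the corresponding columns of $\nabla J(U;g)$ and $\nabla J(U';g')$.

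The lemma now follows from the $\lambda$-strong convexity of $J(\cdot\,;\tilde g)$. ∎

**Proof of Theorem 1.** We always have $\Delta^k\le C$, so we may assume $\delta\le\frac12$ and $k\ge1$. Let $k_0=\lceil c^{-1}\rho^3\log(1/\delta)\rceil$, with $c$ from Lemma 2. Then
$$\|\nabla J(U^k;g^k)\|+\|U^k-U^{k-1}\|\le C\delta\qquad(k\ge k_0).\tag{8}$$
Put $\eta=\delta+\psi(C_1\delta)$, where $C_1$ is a sufficiently large constant.

*Step 1: the initial phase.* For $k\le k_0$, Lemma 1(c) gives
$$\|A^k-A^0\|_\infty\le2\varepsilon k_0\le C\big(\delta^2\log(1/\delta)+\varepsilon\big)\le C\delta .$$
By Lemma 1(a), the sample mean of $|g_i^k-g_i^0|$ is at most $C_1\delta$. This mean dominates every $v_{r,r'}(g_i^k-g_i^0)$, so $\|g_i^k-g_i^0\|_*\le\eta$.

Apply Lemmas 2 and 4 to $U^kg^k$ and $U^{\rm RF}g^0$, with $S=\{1,\dots,m\}$. This proves the theorem for $k\le k_0$. In particular,
$$\|U^{k_0}-U^{\rm RF}\|\le C\eta,\qquad\|g_i^{k_0}-g_i^0\|_*\le\eta\quad\text{for all }i.\tag{9}$$

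*Step 2: a reference time.* A neuron with small outgoing weights escapes the ratchet and might later become important. To control this, we choose a time at which as many neurons as possible have large weights.

Let $Q\ge2$ be a constant, fixed below, and put $t_s=Q^{m+1-s}\eta$ for $0\le s\le m+1$. Let $s\in\{0,\dots,m\}$ be the largest integer for which some $U^{k_*}$ with $k_*\ge k_0$ has $s$ columns of norm at least $t_s$. Fix such a $k_*$, and let $S$ index $s$ such columns. By maximality,
$$\text{for every }k\ge k_0,\text{ at most }s\text{ columns of }U^k\text{ have norm at least }t_{s+1}.\tag{10}$$

For $i\in S$, let $\gamma_i$ be the largest entry of $U_i^{k_*}$ minus its smallest entry. The entries of $\nabla\ell$ sum to zero, so (7) and (8) show that the mean entry of $U_i^{k_*}$ has absolute value at most $C\delta$. Since $\delta\le t_s/Q$, for large $Q$ we get
$$\gamma_i\ge\frac{t_s}{\sqrt K}-C\delta\ge\frac{t_s}{2\sqrt K}.$$

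Put $\kappa=\min\big(\frac12,\frac{\beta}{2\sqrt K}\big)$. Call $k\ge k_0$ *good* if $\|U_i^k-U_i^{k_*}\|\le\kappa t_s$ for all $i\in S$. For $Q\ge1/\kappa$, good times have two properties.

- Lemma 3 applies to each $i\in S$ with $w=U_i^{k_*}$, because $\rho\varepsilon\le\delta\le\kappa t_s\le\beta\gamma_i$.
- The columns in $S$ have norm at least $t_s/2\ge t_{s+1}$. By (10), all other columns have norm less than $t_{s+1}$.

*Step 3: every time is good.* Let $k\ge k_0$, and suppose that all times between $k$ and $k_*$, inclusive, are good. Write $k_1=\min(k,k_*)$ and $k_2=\max(k,k_*)$.

Fix $i\in S$, and let $r,r'$ index a largest and a smallest entry of $U_i^{k_*}$. By Lemma 3, $A_{ij}^{k_2}-A_{ij}^{k_1}$ is nonnegative on class $r$ and nonpositive on class $r'$. Consequently
$$v_{r,r'}(g_i^{k_2}-g_i^{k_1})\le\|A^{k_1}-g^{k_1}(X)\|_N+\|A^{k_2}-g^{k_2}(X)\|_N\le C_1\delta .$$
Only the two endpoints contribute an error, however long the interval is. Hence
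$$\|g_i^k-g_i^{k_*}\|_*\le\eta\le t_{s+1}\qquad(i\in S).\tag{11}$$
By (8), (11) and the second property of good times, Lemma 4 gives
$$\|U^k-U^{k_*}\|\le Ct_{s+1}=Ct_s/Q,\tag{12}$$
with $C$ independent of $Q$.

If $k'=k\pm1$ and $k'\ge k_0$, then (8) gives $\|U^{k'}-U^k\|\le C\delta\le Ct_s/Q$. For a large enough constant $Q$, the time $k'$ is therefore good. The time $k_*$ is good, so induction forward and backward from it shows that every $k\ge k_0$ is good. Thus (11) and (12) hold for all $k\ge k_0$.

*Step 4: conclusion.* Let $k\ge k_0$. Use (11) and (12) at $k$ and at $k_0$, together with (9) and $t_{s+1}\le Q^m\eta$. We obtain
$$\|U^k-U^{\rm RF}\|\le CQ^m\eta,\qquad \|g_i^k-g_i^0\|_*\le3\eta\quad(i\in S).$$
For $i\notin S$, we have $\|U_i^{\rm RF}\|\le\|U_i^{k_0}\|+C\eta\le CQ^m\eta$ and $\|g_i^k-g_i^0\|_*\le C$. Hence $\Delta^k\le CQ^m\eta$. ∎

**Proof of Theorem 2.** Take $\|u\|_*=\mathbb E|u(x)|+\frac1N\sum_j|u(x_j)|$. The functions $u\in\mathcal D$ are bounded and are Lipschitz in the weights that define them. The same holds for $|u(x)|$ and for
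$$\mathbf 1_{y=r}\,u^-(x)+\mathbf 1_{y=r'}\,u^+(x).$$
The last function has sample mean $v_{r,r'}(u)$. By conditioning on $x$, its expectation is at least $p\,\mathbb E|u(x)|$.

On the event of Lemma 6, it follows that
$$\psi(t)\le\frac Cp\Big(t+\sqrt{\log N/N}\Big)\qquad\text{for all }t\ge0 .$$
This event does not depend on the run. Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** On $[-MB,MB]$, the difference quotients of $h$ lie in $[\alpha,1]$ for some $\alpha>0$. So for $u(x)=h(\langle w,x\rangle)-h(\langle w',x\rangle)$ with $\|w\|,\|w'\|\le M$,
$$\alpha B\|w-w'\|\le\|u\|_*\le B\|w-w'\|.\tag{13}$$

(a) By compactness, $\mu=\min_{\|w\|=1}\frac1N\sum_j(\sigma_j\langle w,x_j\rangle)^-$ is positive. The value $u(x)$ has the sign of $\langle w-w',x\rangle$ and at least $\alpha$ times its size. Hence both $v_{1,2}(u)$ and $v_{2,1}(u)$ are at least $\alpha\mu\|w-w'\|$. By (13), $\psi(t)\le Bt/(\alpha\mu)$, and Theorem 1 applies.

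(b) Let $\mathcal K$ be the closed convex cone generated by the vectors $\sigma_jx_j$. Let $O$ be the complement of $\mathcal K\cup(-\mathcal K)$. It is open and invariant under multiplication by nonzero scalars. It is nonempty because it contains every nonzero vector orthogonal to a strict separator.

Put $\Gamma(w)=\sum_j\sigma_jh(\langle w,x_j\rangle)$. For each listed activation, $h(t)-h(-t)=\alpha_0t+o(t)$ with $\alpha_0>0$. Thus
$$\Gamma(tw)-\Gamma(-tw)=\alpha_0t\Big\langle w,\sum_j\sigma_jx_j\Big\rangle+o(t).$$
Separability gives $\sum_j\sigma_jx_j\ne0$, so the open set $O'=\{w\in O:\Gamma(w)\ne0\}$ is nonempty. Choose all rows $w_i^0$ of $W_1^0$ in $O'$.

Column $i$ of $\nabla J(0;g^0)$ is $-\frac{\Gamma(w_i^0)}{2N}(1,-1)^T\ne0$, so $U^{\rm RF}\ne0$. Fix a nonzero column $U_i^{\rm RF}$. By (7) its entries sum to zero, so it equals $\frac{\zeta\gamma}2(1,-1)^T$ with $\gamma>0$ and $\zeta=\pm1$. Choose
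$$0<c'<\min\Big(\beta\gamma,\ \alpha B\,\|U_i^{\rm RF}\|\operatorname{dist}(w_i^0,\zeta\mathcal K)\Big).$$

Suppose that $\rho\varepsilon\le c'$ and that $\Delta^k<c'$ for infinitely many $k$. For these $k$, Lemma 3 gives
$$A_{ij}^{k+1}=h(z_{ij}^{k+1})+\zeta\sigma_j\varepsilon\quad\text{for all }j .$$
The feasible interval for $z_{ij}^{k+2}$ therefore contains $z_{ij}^{k+1}+2\zeta\sigma_j\varepsilon$. By Lemma 5, $|z_{ij}^{k+2}-z_{ij}^{k+1}|<2\varepsilon$ for large $k$. So the direction $\zeta\sigma_j$ is still feasible at $z_{ij}^{k+2}$, and optimality gives
$$\zeta\sigma_j\big(z_{ij}^{k+2}-\langle w_i^{k+2},x_j\rangle\big)\ge0 .$$
On the other hand, the optimality condition for $W_1^{k+2}$ and Lemma 5 give
$$\lambda w_i^{k}=\frac\rho N\sum_j\big(z_{ij}^{k+2}-\langle w_i^{k+2},x_j\rangle\big)x_j+o(1)\qquad(k\to\infty).$$
Hence $\operatorname{dist}(w_i^k,\zeta\mathcal K)\to0$ along these $k$. By (13),
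$$\Delta^k\ge\alpha B\|U_i^{\rm RF}\|\operatorname{dist}(w_i^0,\zeta\mathcal K)-o(1)$$
along the same sequence. This contradicts $\Delta^k<c'$. ∎

**Proof of Theorem 4.** Suppose that $\|U^t-U^{\rm RF}\|\le\gamma/2$ for all $t\le k$, which holds for $k=0$. Fix $i$, and let $r,r'$ index the largest and smallest entries of $U_i^{\rm RF}$. They also index a largest and a smallest entry of $U_i^t$ for each $t\le k$.

For $1\le t\le k$, formula (6) with $\bar A=A^t$ shows that the displacement before clipping is nonnegative on class $r$ and nonpositive on class $r'$. For $t=0$ it is zero, by (1) and the forward-pass start. The clipping interval contains $A_{ij}^t$, so clipping preserves these signs. As in Step 3 above, Lemma 1(a) gives $\|g_i^{k+1}-g_i^0\|_*\le\eta'$.

This holds for every $i$. By Lemma 1(a) and the monotonicity of $H$,
$$J(U^{k+1};g^0)\le H^{k+1}+C\eta'\le H^0+C\eta'=J(U^{\rm RF};g^0)+C\eta' .$$
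Strong convexity gives $\|U^{k+1}-U^{\rm RF}\|\le C\sqrt{\eta'}$. This is at most $\gamma/2$ when $\eta'\le c\gamma^2$, which closes the induction. Since $\gamma\le2M$, we also have $\eta'\le C\sqrt{\eta'}$, and the bound on $\Delta^k$ follows. ∎

**Proof of Corollary 1.**
(a) The initial rows have norm at most $1$ and $\mathbb E\,xx^T=I$, so $\mathbb E\|g^0\|^2\le m$. Bessel's inequality gives $\sum_T\|\mathbb E\chi_Tg^0\|^2\le m$. Thus $\|\mathbb E\chi_Tg^0\|\le\sqrt m\,2^{-d/4}$ for all but at most $2^{d/2}$ sets $T$.

By convexity, $\ell(t;y)\ge\log2-\sigma(t_1-t_2)/2$. Also $\|U^{\rm RF}\|^2\le2\log2/\lambda$ and $\mathbb E\sigma g^0=(1-2p)\mathbb E\chi_Tg^0$. For the nonexceptional sets $T$,
$$\mathcal R(f^{\rm RF})\ge\log2-\tfrac1{\sqrt2}\|U^{\rm RF}\|\,\|\mathbb E\sigma g^0\|\ge\log2-d^2\sqrt m\,2^{-d/4}.$$
Theorem 2 and the Lipschitz continuity of $\ell$ transfer this bound to the iterates.

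(b) The count $t=\sum_{i\in T}(1-\xi_i)/2$ is a linear function of $x$, and
$$\chi_T=(-1)^t=1-2t^++4\sum_{s=1}^{d-1}(-1)^{s+1}(t-s)^+ .$$
So $d+1$ ReLU neurons compute the logits $\pm\frac12\chi_T\log\frac{1-p}p$, whose risk is $\mathrm{Ent}(p)$. Their weights have total squared norm at most $C_pd^3$.

A forward pass through this network is feasible for Problem 2. Hence $\min F\le\mathrm{Ent}(p)+C_p/d+o(1)$ with probability tending to one. The zero network shows that $\min F\le\log2\le E$, so Lemma 1(a) applies to every global minimizer. The network of such a minimizer therefore has empirical loss at most $\min F+C\delta$. Lemma 6, applied to the losses of all networks with weight matrices of norm at most $M$, turns this into the stated bound on $\mathcal R(f)$. ∎
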